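# Linear subspaces and convex subsets of the ridge function manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal R_{n,s}$ be the set of real polynomials of degree at most $s$ on $\mathbb R^d$ which are sums of $n$ ridge functions, and let $N_k=\binom{k+d-1}{d-1}$. Fixing $n$ generic directions gives a linear subspace of $\mathcal R_{n,s}$ of dimension $\alpha=\sum_{k\le s}\min(n,N_k)$. We ask whether moving directions can produce a larger flat piece. For fixed $d\ge2$ and large $s$ we prove that they cannot if $n\le N_{s-j}$ with $j\ge2\sqrt{2s}+c(d)$. In this range every convex subset of $\mathcal R_{n,s}$ has dimension at most $\alpha$, and those of dimension $\alpha$ have fixed directions. The threshold $j\sim2\sqrt{2s}$ is sharp for convex subsets when $d\ge3$, and for linear subspaces when $d\ge4$. For $d=3$ we also show that the least number of ridge functions which suffices for all polynomials of degree $s$ is $\frac12s^2-\frac{2\sqrt2}{3}s^{3/2}+O(s)$.

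**Keywords** Ridge function manifold · Linear subspace · Hilbert function · Maximal rank

**Mathematics Subject Classifications** 41A30 · 41A46 · 41A63 · 14N07

## 1 Introduction and main results

Let $d\ge2$, and let $\mathcal P_s^d$ be the space of real polynomials of degree at most $s$ on $\mathbb R^d$. We consider the ridge function manifold and its polynomial part,

$$\mathcal R_n=\Big\{\sum_{i=1}^ng_i(a_i\cdot x):\ g_i\in C(\mathbb R),\ a_i\in\mathbb R^d\Big\},\qquad \mathcal R_{n,s}=\mathcal R_n\cap\mathcal P_s^d .$$

Every collection $A=\{a_1,\dots,a_n\}$ of nonzero directions determines a linear subspace

$$\mathcal R_{n,s}(A)=\Big\{\sum_{i=1}^n\pi_i(a_i\cdot x):\ \pi_i\in\mathcal P_s^1\Big\}\subset\mathcal R_{n,s}.$$

Let $N_k=\binom{k+d-1}{d-1}$ be the dimension of the space of forms of degree $k$. The dimension of $\mathcal R_{n,s}(A)$ is at most

$$\alpha_{n,s}=\sum_{k=0}^s\min(n,N_k),$$

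with equality for generic $A$. In particular, $\mathcal R_{n,s}=\mathcal P_s^d$ for $n\ge N_s$.

Maiorov [12] found the $\varepsilon$-entropy of the unit ball of $\mathcal R_{n,s}$, and the pseudo-dimension of $\mathcal R_{n,s}$, up to a logarithmic factor. Both of his lower bounds come from a single subspace $\mathcal R_{n,s}(A)$. This suggests a question which we have not found in the literature: *are these the largest linear subspaces of the manifold?*

**Definition 1** We denote by $\lambda_{n,s}$ the maximal dimension of a linear subspace contained in $\mathcal R_{n,s}$, and by $\kappa_{n,s}$ the maximal dimension of a convex subset of $\mathcal R_{n,s}$.

A count of parameters gives

$$\alpha_{n,s}\le\lambda_{n,s}\le\kappa_{n,s}\le\dim\mathcal R_{n,s}\le\alpha_{n,s}+(d-1)n.\tag1$$

The first inequality can be strict. For example, the products of a fixed linear form with all linear forms make up a $d$-dimensional subspace of $\mathcal R_{2,2}$, while $\alpha_{2,2}=5$. For quadratic forms the question belongs to the theory of spaces of matrices of bounded rank (see [10, 13]). Here we work in the setting of [12], where $d$ is fixed and $s$ is large.

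**Theorem 1.1** *For every $d\ge2$ there is a constant $c$ with the following property. Let $n,s,j$ be natural numbers such that*

$$2\sqrt{2s}+c\le j\le s,\qquad n\le N_{s-j}.$$

*Then $\kappa_{n,s}=\lambda_{n,s}=\alpha_{n,s}$. Moreover, every convex subset of $\mathcal R_{n,s}$ of dimension $\alpha_{n,s}$ lies in one of the spaces $\mathcal R_{n,s}(A)$.*

The next theorem shows that $2\sqrt{2s}$ is the true threshold.

**Theorem 1.2** *Let $s$ be sufficiently large in terms of $d$, and let $N_{s-j}\le n<N_s$.*

1. *If $d\ge3$ and $j\le2\sqrt{2s}-7$, then $\kappa_{n,s}>\alpha_{n,s}$.*
2. *If $d\ge4$ and $j\le2\sqrt{2s}-cs^{1/4}$, where $c$ is a suitable constant depending only on $d$, then $\lambda_{n,s}>\alpha_{n,s}$.*

Thus for $d\ge4$ the spaces with fixed directions cease to be the largest ones at

$$n=N_s-\frac{2\sqrt2}{(d-2)!}\,s^{d-3/2}+O(s^{d-7/4}).$$

For convex subsets the same holds when $d\ge3$, with the error $O(s^{d-2})$. The transition takes place while $\mathcal R_{n,s}$ still has positive codimension. Indeed, if $n=N_{s-j}$ and $j\ge\sqrt{2s}$, then

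$$\dim\mathcal P_s^d-\alpha_{n,s}\ge\frac{j(j+1)}2\cdot\frac{(d-1)n}{s-j+1}>(d-1)n,$$

and (1) applies.

In three variables we determine when the largest subspace is the whole space.

**Theorem 1.3** *Let $d=3$, and let $\nu(s)$ be the least $n$ for which $\mathcal R_{n,s}=\mathcal P_s^3$. Then*

$$\nu(s)=\frac{s^2}2-\frac{2\sqrt2}3\,s^{3/2}+O(s).$$

The representation of all polynomials by few ridge functions was studied in [2, 8, 15]; see also [14]. The best earlier upper bound known to us for large $s$ is $\nu(s)\le s(s+1)/2$, due to Białynicki-Birula and Schinzel [2]. The improvement in [8] concerns polynomials in many variables. The count (1) gives only $\nu(s)\ge\frac12s^2-\sqrt2\,s^{3/2}-O(s)$, so Theorem 1.3 improves both bounds. For homogeneous polynomials in three variables, the leading term of the corresponding number was found by De Paris [9].

For $d=3$, Theorem 1.3 gives $\lambda_{n,s}>\alpha_{n,s}$ when $N_{s-j}\le n<N_s$ and $j\le\frac23\sqrt{2s}-c$. In this dimension we do not decide the question for linear subspaces when $j$ lies between $\frac23\sqrt{2s}$ and $2\sqrt{2s}$. We make no claim of sharpness for $d=2$.

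Throughout, $r=d-1$. The constants $c,c_1,\dots$, and those implied by $O$ and $\asymp$, depend only on $d$.

## 2 Estimating the growth of the Hilbert function

Let $\Pi_k$ be the space of complex polynomials of degree at most $k$ on $\mathbb C^r$.

**Definition 2** The *Hilbert function* of a set $Y\subset\mathbb C^r$ is $h_Y(k)=\dim\Pi_k|_Y$.

It does not change when $Y$ is replaced by its Zariski closure, and for $Y\subset\mathbb R^r$ it may be computed with real polynomials. Both $h_Y(k)$ and $N_k-h_Y(k)$ are nondecreasing in $k$. The following estimate measures how much $h_Y$ must grow when the points of a finite set are allowed to move.

**Theorem 2.1** *Let $Y_1,\dots,Y_n$ be irreducible algebraic sets in $\mathbb C^r$ and let $z_i\in Y_i$; repetitions are allowed. Put $Y=\bigcup Y_i$ and $Z=\{z_1,\dots,z_n\}$. Then for $0\le m\le k$*

$$h_Y(k)\ge h_Z(m)+\frac{k-m}{m+1}\Big(\sum_{i=1}^n\dim Y_i-r\big(n-h_Z(m)\big)\Big).$$

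We first treat sets of pure dimension. For monomial curves the next lemma is close to the superadditivity of sumsets (see [11]). The double counting in its proof is that of the local LYM inequality. We write $V\Pi_e$ for the span of the products of elements of $V$ and $\Pi_e$.

**Lemma 2.2** *Let $X\subset\mathbb C^r$ be an algebraic set of pure dimension $p$, and let $V$ be a subspace of $\Pi_m|_X$. Then for $k\ge m$*

$$\dim(V\Pi_{k-m})\ge\Big(1+p\,\frac{k-m}{m+1}\Big)\dim V .$$

*Proof* We may assume that $p\ge1$. We use the geometric form of Noether normalization (see [6]). After a linear change of coordinates, the projection $\pi(z)=(z_1,\dots,z_p)$ satisfies $|z|\le C(1+|\pi(z)|)$ on $X$, with $C=C(X)$. Outside a proper algebraic subset $\Sigma\subset\mathbb C^p$ it is a finite unramified covering, whose total space is dense in $X$. After a translation we have $0\notin\Sigma$. Let $\psi_1,\dots,\psi_w$ be all the local inverses of $\pi|_X$ near $0$.

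Let $F\in\Pi_m$. The $l$th elementary symmetric function of the values of $F$ on the fibre over $y$ is holomorphic outside $\Sigma$ and bounded by a multiple of $(1+|y|)^{lm}$. Hence it is a polynomial of degree at most $lm$. If all $F\circ\psi_i$ vanish at $0$ to order greater than $m$, then this polynomial vanishes to order greater than $lm$, and so it is zero. Since this holds for $l=1,\dots,w$, we then get $F|_X=0$.

Order the pairs $(\beta,i)\in\mathbb Z_+^p\times\{1,\dots,w\}$ by $|\beta|$, then lexicographically in $\beta$, and then by $i$. If $F|_X\ne0$, define its *initial pair* as the first $(\beta,i)$ such that $y^\beta$ occurs in the Taylor series of $F\circ\psi_i$. We have just shown that $|\beta|\le m$. By Gaussian elimination, the number of initial pairs in a space of functions equals its dimension.

Put $\beta_0=m-|\beta|$. Multiplication by $1,z_1,\dots,z_p$ sends an initial pair of $V$ to initial pairs of $V\Pi_1\subset\Pi_{m+1}|_X$, raising respectively $\beta_0,\beta_1,\dots,\beta_p$ by one. Give the $l$th of these moves the weight $\beta_l+1$. The total weight leaving a pair is $m+p+1$, and the total weight arriving at a pair is at most $m+1$. Therefore

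$$\dim(V\Pi_1)\ge\frac{m+p+1}{m+1}\dim V .$$

Iteration gives the factor $\binom{k+p}p\big/\binom{m+p}p$. This sequence is convex in $k$, equals $1$ at $k=m$, and has first increment $p/(m+1)$. The lemma follows. □

*Proof of Theorem 2.1* Let $Y^p$ be the union of those $Y_i$ which have dimension at least $p$, and let $X^p$ be the union of those of dimension exactly $p$. Denote by $V_p(k)$ the space of restrictions to $X^p$ of the polynomials in $\Pi_k$ vanishing on $Y^{p+1}$. Then

$$\dim V_p(k)=h_{Y^p}(k)-h_{Y^{p+1}}(k),\qquad V_p(k)\supset V_p(m)\Pi_{k-m}.$$

Applying Lemma 2.2 and summing over $p=0,\dots,r$, we obtain

$$h_Y(k)-h_Y(m)\ge\frac{k-m}{m+1}\sum_{p=1}^rp\dim V_p(m)=\frac{k-m}{m+1}\sum_{p=1}^rh_{Y^p}(m).$$

The linear relations between the evaluations at $z_1,\dots,z_n$ on $\Pi_m$ form a space of dimension $n-h_Z(m)$. Hence

$$h_{Y^p}(m)\ge|\{i:\dim Y_i\ge p\}|-(n-h_Z(m)).$$

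It remains to sum over $p$ and to use $h_Y(m)\ge h_Z(m)$. □

## 3 Linear spaces with moving directions

Write $x=(x_0,\dots,x_r)$, and for $z\in\mathbb R^r$ put $a(z)=(1,z)$. For a set $Y\subset\mathbb R^r$ define

$$E_k(Y)=\operatorname{span}\{(a(z)\cdot x)^k:\ z\in Y\},\qquad E(Y)=\bigoplus_{k=0}^sE_k(Y).$$

The formula

$$F(z)=\varphi\big((a(z)\cdot x)^k\big)\tag2$$

identifies the linear functionals $\varphi$ on the forms of degree $k$ with the polynomials $F\in\mathcal P_k^r$. The annihilator of $E_k(Y)$ consists of those $F$ which vanish on $Y$. Thus $\dim E_k(Y)=h_Y(k)$.

We prove two embeddings of such spaces into the ridge function manifold.

**Theorem 3.1** *Let $r\ge3$. Suppose that the integers $0\le k_0\le k_1<s$, $q=s-k_1$ and $w\ge1$ satisfy*

$$w+\frac{q(q+3)}2+(q+1)(r-1)\le k_0+r.\tag3$$

*Put*

$$\Lambda=\binom{k_0+r}{r-1}-\binom{k_0+r-w}{r-1},\qquad M=\binom{s-k_0+r}2\binom{s+2r}{r-2},$$

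*and $n_0=N_{k_0}+(k_1-k_0)\Lambda+M$. Then there is a set $Y\subset\mathbb R^r$ such that $E(Y)\subset\mathcal R_{n_0,s}$ and*

$$h_Y(k)\ge N_{k_0}+(k-k_0)\Lambda,\qquad k_0\le k\le s.\tag4$$

**Theorem 3.2** *Let $r=2$, and let $j\ge1$ be an integer with $j(j+7)\le2s+6$. Then $\mathcal R_{n,s}=\mathcal P_s^3$ for*

$$n=\binom{s-j+2}2+\binom{j+3}3-1 .$$

We need two lemmas. The first is a form of Terracini's computation of tangent spaces. Its last assertion is the criterion of regular decompositions of zero, used by Buczyński and Michałek [4] for tensor rank. We apply it relative to a subspace.

**Lemma 3.3** *Let $z_1(\theta),\dots,z_n(\theta)$ be points of $Y$ depending smoothly on a vector parameter $\theta$ near $\theta^0$, and let $c_{k,i}$ be real numbers. Suppose that any polynomials $F_k\in\mathcal P_k^r$, $0\le k\le s$, which satisfy*

$$F_k(z_i(\theta^0))=0\ \text{ for all }k,i,\qquad \nabla_\theta\sum_{k,i}c_{k,i}F_k(z_i(\theta))\Big|_{\theta=\theta^0}=0,\tag5$$

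*vanish on $Y$. Then $\mathcal R_{n,s}$ contains an open ball of the space $E(Y)$. If moreover*

$$\sum_ic_{k,i}F(z_i(\theta^0))=0\qquad\text{for all }F\in\mathcal P_k^r,\ 0\le k\le s,\tag6$$

*then $E(Y)\subset\mathcal R_{n,s}$.*

*Proof* The map $\Phi(\theta,b)=\sum_{k,i}b_{k,i}(a(z_i(\theta))\cdot x)^k$ takes values in $E(Y)\cap\mathcal R_{n,s}$. By (2), the equations (5) describe the annihilator of the image of its differential at $\theta=\theta^0$, $b_{k,i}=c_{k,i}$. So the differential maps onto $E(Y)$, and the image of $\Phi$ contains a ball of $E(Y)$ centred at the value of $\Phi$ at this point. Under (6) the centre is $0$. Since $\mathcal R_{n,s}$ is a cone, it then contains $E(Y)$. □

For $u\in\mathbb R^r$ let $z[u]\in\mathbb R^r$ be the vector of elementary symmetric functions of $u_1,\dots,u_r$. For $F\in\mathcal P_k^r$ put $F[u]=F(z[u])$. This is a symmetric polynomial of degree at most $k$ in each variable, and it is zero only when $F=0$. By symmetry we may write $z[S]$ and $F[S]$ for an $r$-element set $S\subset\mathbb R$, and $F[R,u]$ when $|R|=r-1$. We denote the Vandermonde product by $\Delta$, and put $\omega_T(u)=\prod_{v\in T}(u-v)$ for a finite set $T\subset\mathbb R$.

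The points $z[S]$, $S\subset T$, form a Chung–Yao lattice [7], and part 1 of the next lemma is its interpolation property. The weights in part 2 are modelled on the cubature formulae of Berens, Schmid and Xu [1].

**Lemma 3.4**

1. *Let $|T|\ge k+\rho$. A symmetric polynomial in $\rho$ variables, of degree at most $k$ in each, which vanishes on all $\rho$-element subsets of $T$ is zero. In particular, if $|T|=k+r$, the evaluations at the $N_k$ points $z[S]$, $S\subset T$, are linearly independent on $\mathcal P_k^r$.*
2. *Let $r\ge2$, and let $T,B$ be disjoint sets with $|T|+|B|\ge k+2r$. For $r$-element sets $S\subset T\cup B$ put*
$$\gamma(S)=\Delta(S)^2\prod_{u\in S}\frac1{\omega_{T\cup B}'(u)} .$$
*Then for every $U\subset T$ with $|U|=r-2$ and every $F\in\mathcal P_k^r$*
$$\sum_{U\subset S\subset T}\gamma(S)F[S]=\sum_{U\subset S\subset U\cup B}\gamma(S)F[S].\tag7$$

*Proof* In part 1, the product of the polynomial with $\Delta$ has degree less than $|T|$ in each variable and vanishes on the grid $T^\rho$. Hence it is zero.

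For part 2 put $\mu_u=1/\omega'_{T\cup B}(u)$. The divided difference on $T\cup B$ annihilates every polynomial $G$ of degree at most $|T|+|B|-2$, that is,

$$\sum_{u\in T}\mu_uG(u)=-\sum_{u\in B}\mu_uG(u).$$

Apply this in both variables to $\Delta(U,u,v)^2F[U,u,v]$, which has degree at most $k+2r-2$ in each of $u,v$. The terms with a repeated argument vanish, and we obtain (7). □

*Proof of Theorem 3.1* Choose disjoint sets $T,B\subset\mathbb R$ with $|T|=k_0+r$ and $|B|=s-k_0+r$, and a subset $B'\subset B$ with $|B'|=k_1-k_0$. By (3) there are pairwise disjoint subsets $W$, $T_*$ and $T_k$, $k_1<k\le s$, of $T$ such that

$$|W|=w,\qquad|T_*|=q+r-1,\qquad|T_k|=k-k_1+r-1 .$$

Put $T_k=\emptyset$ for $k\le k_1$. Call an $(r-1)$-element set $R\subset T$ *marked* if it meets $W$. There are $\Lambda$ marked sets.

Let $\mathcal S$ be the family of $r$-element sets $S\subset T\cup B$ of the following three types:

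(a) $S\subset T$;

(b) $S=R\cup\{u\}$, where $R$ is marked and $u\in B'$;

(c) $|S\cap B|\ge2$.

Then $|\mathcal S|\le n_0$. Define

$$Y=\{z[S]:\ S\in\mathcal S\}\cup\{z[v,u_2,\dots,u_r]:\ v\in W,\ u_2,\dots,u_r\in\mathbb R\}.$$

To verify (4), adjoin $k-k_0$ elements of $B$ to $T$. By Lemma 3.4 the resulting lattice is independent in degree $k$. Among its points, $Y$ contains the $N_{k_0}$ points of type (a), and the $(k-k_0)\Lambda$ points formed from a marked set and one adjoined element. This proves (4).

We apply Lemma 3.3 to the points $z[S]$, $S\in\mathcal S$. If $S$ has type (a) and meets $W$, we let the elements of $S\setminus W$ vary, independently for different $S$. These are the parameters $\theta$, and the moving points remain in $Y$. All other points are fixed.

To define the coefficients, multiply (7) by $|U\cap T_k|\big/\binom{r-1}2$ and sum over $U$. Each element of $S$ lies in $\binom{r-1}2$ of the $(r-2)$-element subsets of $S$, and this number is positive because $r\ge3$. We obtain a relation of the form (6), supported on the types (a) and (c), in which

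$$c_{k,S}=|S\cap T_k|\,\gamma(S)\qquad\text{for }S\subset T .$$

Let $F_0,\dots,F_s$ satisfy (5), and fix a marked set $R$. The polynomial $F_k[R,u]$ vanishes at the $k_1+1$ points of $(T\setminus R)\cup B'$. Thus

$$F_k[R,u]=\omega_{(T\setminus R)\cup B'}(u)\,p_k(u),$$

where $p_k=0$ for $k\le k_1$, and $\deg p_k<k-k_1$ otherwise. For $u\in T\setminus(R\cup W)$, the element $u$ of the set $S=R\cup\{u\}$ is one of the parameters. After division by a nonzero factor, the corresponding equation in (5) reads

$$\sum_k|R\cap T_k|\,p_k(u)+\sum_{k:\,u\in T_k}p_k(u)=0.\tag8$$

The first sum is a polynomial of degree less than $q$. The second sum is empty on $T_*\setminus R$, which has at least $q$ points. Hence the first sum vanishes identically. Now (8) shows that $p_k$ vanishes on $T_k\setminus R$, which has at least $k-k_1$ points. Therefore $p_k=0$ for all $k$.

We have shown that $F_k[R,\cdot]=0$ for every marked $R$. Since $F_k$ also vanishes at the points of types (a) and (c), we get $F_k[S]=0$ for every $r$-element set $S\subset T\cup B$ which meets $W$. For $v\in W$, part 1 of Lemma 3.4 with $\rho=r-1$, applied on $(T\cup B)\setminus\{v\}$, gives $F_k[v,u_2,\dots,u_r]\equiv0$. So all $F_k$ vanish on $Y$, and Lemma 3.3 completes the proof. □

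*Proof of Theorem 3.2* Put $k_0=s-j$. Choose pairwise disjoint sets $T$ and $B_k$, $k_0<k\le s$, with $|T|=k_0+2$ and $|B_k|=k-k_0+2$. We use the points $z[S]$, where $S$ is a pair contained in $T$ or in one of the $B_k$. Their number is $n$. Both elements of every pair vary, independently for different pairs.

For $k>k_0$ we take the coefficients $c_{k,S}$ from the relation (7) with $B=B_k$ and $U=\emptyset$. This is possible since $|T|+|B_k|=k+4$. For $k\le k_0$ we put $c_{k,S}=0$. Then (6) holds, and for $u,v\in T$ and $k>k_0$

$$c_{k,\{u,v\}}=\frac{(u-v)^2}{\omega_T'(u)\,\omega_T'(v)\,\omega_{B_k}(u)\,\omega_{B_k}(v)} .$$

Let $F_0,\dots,F_s$ satisfy (5). By Lemma 3.4 we have $F_k=0$ for $k\le k_0$. Fix $v\in T$. For $k>k_0$ write $F_k[v,u]=\omega_{T\setminus\{v\}}(u)p_k(u)$, where $\deg p_k\le|B_k|-3$. By (5), the rational function

$$\sum_{k>k_0}\frac{p_k(u)}{\omega_{B_k}(v)\,\omega_{B_k}(u)}$$

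vanishes at the $k_0+1$ points of $T\setminus\{v\}$. Over the common denominator $\prod_k\omega_{B_k}(u)$, its numerator has degree at most $j(j+5)/2-3\le k_0$. So the function is identically zero. Since the sets $B_k$ are disjoint, taking residues shows that $p_k$ vanishes on $B_k$, and hence $p_k=0$.

Thus $F_k$ vanishes on every pair meeting $T$, as well as on the pairs in $B_k$. Lemma 3.4, applied on $T\cup B_k$, gives $F_k=0$. The theorem follows from Lemma 3.3 with $Y=\mathbb R^2$. □

## 4 Proof of the main theorems

The following statement is Proposition 4.2 of [12]. We include a short proof.

**Proposition 4.1** *The set $\mathcal R_{n,s}$ is the union of the spaces $\mathcal R_{n,s}(A)$.*

*Proof* Let $P=\sum g_i(a_i\cdot x)\in\mathcal P_s^d$. A constant is a ridge function in any direction, so we may assume $a_i\ne0$. Convolve with a smooth compactly supported function which has integral $1$ and vanishing moments of orders $1,\dots,s$. This leaves $P$ unchanged, and replaces each summand by a smooth ridge function with the same direction. Now take Taylor polynomials of degree $s$ at the origin. □

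**Proposition 4.2** *Let $Y\subset\mathbb R^r$ and $0\le k_0<s$. Suppose that $\mathcal R_{n_0,s}$ contains an open ball of $E(Y)$, and that*

$$\frac1{s-k_0}\sum_{k=k_0+1}^sh_Y(k)>n_0.\tag9$$

*Then $\kappa_{n,s}>\alpha_{n,s}$ whenever $n_0+N_{k_0}-h_Y(k_0)\le n<N_s$. If $E(Y)\subset\mathcal R_{n_0,s}$, then also $\lambda_{n,s}>\alpha_{n,s}$ for these $n$.*

*Proof* A generic point raises the Hilbert function by one in each degree $k\le s$ in which it is less than $N_k$. Hence there is a set $Z$ of $n-n_0$ points such that

$$h_{Y\cup Z}(k)=\min\big(N_k,\ h_Y(k)+n-n_0\big),\qquad k\le s .$$

Adding $E(Z)$ to the given ball, or to $E(Y)$, gives a convex set, or a subspace, in $\mathcal R_{n,s}$ of dimension $\dim E(Y\cup Z)$.

Let $k^*$ be the largest $k\le s$ with $h_{Y\cup Z}(k)=N_k$. Then $k^*\ge k_0$, and the same equality holds for all $k\le k^*$. If $k^*=s$, then $E(Y\cup Z)=\mathcal P_s^d$, whose dimension exceeds $\alpha_{n,s}$ because $n<N_s$. Otherwise

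$$\dim E(Y\cup Z)-\alpha_{n,s}\ge\sum_{k=k^*+1}^s\big(h_Y(k)-n_0\big)>0$$

by (9) and the monotonicity of $h_Y$. □

*Proof of Theorem 1.1* Put $t=\lceil\sqrt{2s}\,\rceil$ and $q=t+21r$. Choose $c\ge21r+2$ so large that $s\ge c$ implies $t\ge21r$. Then $j\ge t+q$. Decreasing $j$ preserves the inequality $n\le N_{s-j}$, so we may assume that $j=t+q$. Put $k_0=s-j$.

Let $K\subset\mathcal R_{n,s}$ be a convex set with $\dim K\ge\alpha_{n,s}$, and let $L$ be its linear span. It suffices to show that $L\subset\mathcal R_{n,s}(A)$ for some $A$.

*Step 1: the family of directions.* The cone over $K$ lies in $\mathcal R_{n,s}$ and has nonempty interior in $L$. The relation $P\in\mathcal R_{n,s}(A)$ is semialgebraic. A semialgebraic relation has a semialgebraic selection, and a semialgebraic map on an open set is analytic on a dense open subset (see [3]). By Proposition 4.1 we can therefore choose directions $A(P)$, with $P\in\mathcal R_{n,s}(A(P))$, which depend analytically on $P$ in some nonempty open subset of $L$.

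After a linear change of variables and a shrinking of this subset, we may normalize the directions as $a(z_1(P)),\dots,a(z_n(P))$. We may also assume that the map $P\mapsto(z_1(P),\dots,z_n(P))$ has constant rank $\delta$, and that its image is an analytic manifold $\mathcal Z\subset(\mathbb R^r)^n$ of dimension $\delta$. The fibre over $Z\in\mathcal Z$ has dimension $\dim L-\delta$ and lies in $E(Z)$. Hence

$$\dim(L\cap E(Z))\ge\dim L-\delta.\tag{10}$$

If $\delta=0$, we are done. We assume that $\delta\ge1$ and derive a contradiction.

Let $L_k$ be the space of homogeneous components of degree $k$ of the polynomials in $L\cap\mathcal P_k^d$. Then $\dim L=\sum_k\dim L_k$. On $\mathcal Z$ consider the numbers $\dim(L_k+E_k(Z))$, $k\le s$, and the ranks of the projections $Z\mapsto(z_i)_{i\in I}$, $I\subset\{1,\dots,n\}$. They are bounded, integer-valued and lower semicontinuous. Fix a point $Z$ at which their sum is maximal. Then all of them are constant near $Z$. Define the nonnegative integers

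$$\varepsilon_k=n-h_Z(k),\qquad \ell_k=\dim(L_k+E_k(Z))-\dim L_k,\qquad g_k=\dim(L_k+E_k(Z))-h_Z(k).$$

Passing to leading forms gives $\dim(L\cap E(Z))\le\sum_k\dim(L_k\cap E_k(Z))$. So (10) implies $\sum g_k\le\delta$. On the other hand,

$$\sum_k\big(h_Z(k)+g_k-\ell_k\big)=\dim L\ge\alpha_{n,s}.$$

Here $h_Z(k)\le\min(n,N_k)$ for all $k$, and $\min(n,N_k)=n$ for $k\ge k_0$. Consequently

$$\sum_{k=k_0}^s\varepsilon_k+\sum_{k=0}^s\ell_k\le\sum_{k=0}^sg_k\le\delta.\tag{11}$$

*Step 2: fixing some of the directions.* We claim that for $0\le m<k\le s$

$$g_k\ge\frac{k-m}s\,(\delta-r\ell_k-r\varepsilon_m)-\varepsilon_m.\tag{12}$$

Choose a set $I$ of $\ell_k$ indices such that $L_k$ and the forms $(a(z_i)\cdot x)^k$, $i\in I$, span $L_k+E_k(Z)$. In a suitable small neighbourhood of $Z$, the points $Z'\in\mathcal Z$ with $z_i'=z_i$ for $i\in I$ form a connected analytic manifold $\mathcal Z'$ of dimension at least $\delta-r\ell_k$. For $Z'\in\mathcal Z'$ the space $L_k+E_k(Z')$ contains $L_k+E_k(Z)$ and has the same dimension. Hence

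$$E_k(Z')\subset L_k+E_k(Z)\qquad\text{for all }Z'\in\mathcal Z'.\tag{13}$$

Let $Y_i\subset\mathbb C^r$ be the Zariski closure of $\{z_i':Z'\in\mathcal Z'\}$. It contains $z_i$, and it is irreducible because $\mathcal Z'$ is connected and analytic. Since $\mathcal Z'$ lies in the set of real points of $\prod Y_i$, we have $\sum\dim Y_i\ge\delta-r\ell_k$. For $Y=\bigcup Y_i$, the inclusion (13) and Theorem 2.1 give

$$n+g_k\ge h_Z(k)+g_k\ge h_Y(k)\ge n-\varepsilon_m+\frac{k-m}{m+1}(\delta-r\ell_k-r\varepsilon_m).$$

As $m+1\le s$, this proves (12) when the last bracket is nonnegative. Otherwise (12) is trivial.

*Step 3: summation.* There is an integer $b$, $0\le b\le t$, such that

$$\varepsilon_m\le b\delta/s\qquad\text{for }m=k_0+t-b .$$

Indeed, otherwise the first sum in (11) would exceed $\delta t(t+1)/(2s)>\delta$. Apply (12) with this $m$ and with $k=k_0+t+e$, where $1\le e\le q$. Since $k-m=b+e\le j$, we get

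$$s\,g_k\ge e\delta-rj\,(\ell_k+t\delta/s).$$

Sum over $e$, use (11), and divide by $\delta$. The result is

$$s\ge\frac{q(q+1)}2-rj\Big(1+\frac{qt}s\Big).$$

We have $q\le2t$, $j\le3t$ and $2s\le t^2\le3s$. So the subtracted term is at most $21rt$, whereas $q(q+1)/2>t^2/2+21rt\ge s+21rt$. This contradiction proves Theorem 1.1. □

*Proof of Theorem 1.2* We begin with part 1. Put $q=\lfloor\sqrt{2s}\rfloor-2$, $k_1=s-q$ and $k_0=s-2q$. Let $Y$ be a line in $\mathbb R^r$, so that $h_Y(k)=k+1$. We check that $n_0=k_1+1$ directions represent an open subset of $E(Y)$; this is the case of two variables, which was studied by Schinzel [15].

Take $n_0$ distinct points of $Y$, each moving along $Y$. Since $q(q+1)/2\le n_0$, we can choose among them disjoint sets $T_k$ of $k-k_1$ points, $k_1<k\le s$. Put $c_{k,i}=1$ if $z_i\in T_k$, and $c_{k,i}=0$ otherwise. Under (5), the restriction of $F_k$ to $Y$ vanishes at all $k_1+1$ points, and has double zeros on $T_k$ if $k>k_1$. Thus it has more than $k$ zeros and vanishes identically. By Lemma 3.3, $\mathcal R_{n_0,s}$ contains a ball of $E(Y)$.

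The mean in (9) equals $n_0+\frac12$. Proposition 4.2 therefore gives $\kappa_{n,s}>\alpha_{n,s}$ for $N_{k_0}+q\le n<N_s$. If $d\ge3$ and $s$ is large, then $N_{k_0}+q\le N_{k_0+1}$. Finally, $s-(k_0+1)=2q-1>2\sqrt{2s}-7$. Part 1 is proved.

For part 2 we apply Theorem 3.1 with

$$w=\lceil s^{3/4}\rceil,\qquad q=\lfloor\sqrt{2s}-2s^{1/4}\rfloor,\qquad k_1=s-q,\qquad k_0=s-j_0,$$

where $j_0\in[q,2q]$ is an integer to be chosen. Since $q^2/2\le s-2\sqrt2\,s^{3/4}+2\sqrt s$, condition (3) holds for large $s$. Uniformly in $j_0$ we have

$$\Lambda\asymp s^{r-5/4},\qquad M=O(s^{r-1}),$$

so $M\le c_1s^{1/4}\Lambda$. Take $j_0=2q-2\lceil c_1s^{1/4}\rceil$. By (4),

$$\frac1{j_0}\sum_{k=k_0+1}^sh_Y(k)-n_0\ge\Big(\frac{j_0+1}2-(j_0-q)\Big)\Lambda-M>0 .$$

Also $h_Y(k_0)=N_{k_0}$. Proposition 4.2 now gives $\lambda_{n,s}>\alpha_{n,s}$ for $n_0\le n<N_s$.

It remains to locate $n_0$. We have $n_0=N_{k_0}+O(s^{r-3/4})$, while $N_{k+1}-N_k\asymp s^{r-1}$ for $k_0\le k\le s$. Hence $n_0\le N_{k_0+\lceil c_2s^{1/4}\rceil}$. Since $j_0=2\sqrt{2s}-O(s^{1/4})$, part 2 follows. □

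*Proof of Theorem 1.3* If $j=\sqrt{2s}+O(1)$, then

$$\frac{(s-j)^2}2+\frac{j^3}6=\frac{s^2}2-\frac{2\sqrt2}3s^{3/2}+O(s).\tag{14}$$

The upper bound therefore follows from Theorem 3.2 with the largest admissible $j$.

For the lower bound we apply the differentiation argument of Buczyński and Teitler [5] to several homogeneous components at once. Let $j$ be the largest integer with $j(j+1)/2\le s-j+1$. Put $J=j(j+1)/2$ and $m=s-j$. Then $j=\sqrt{2s}+O(1)$ and $J-1\le m\le J+j$. With $b_i=i(i+1)/2$, define

$$G_i=x_1^{\,b_i+i}x_2^{\,m-b_i},\qquad P=x_0\sum_{i=0}^{j-1}G_i\in\mathcal P_s^3 .$$

Suppose that $P\in\mathcal R_{n,s}$, and take a representation given by Proposition 4.1. The derivative $\partial_0=\partial/\partial x_0$ annihilates the summands whose direction has zero $x_0$-coordinate. The remaining directions can be normalized as $a(z)$, $z\in Z$, where $|Z|\le n$. Comparing the homogeneous components of $\partial_0P$, we get $G_i\in E_{m+i}(Z)$.

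Let $D_k$ be the span of the monomials of degree $k$ which divide some $G_i$. Differentiation maps $E_{k+1}(Z)$ into $E_k(Z)$, so $D_k\subset E_k(Z)$. The map $\partial_0:E_k(Z)\to E_{k-1}(Z)$ is onto and annihilates $D_k$. Thus $h_Z(k)-h_Z(k-1)\ge\dim D_k$, with $h_Z(-1)=0$, and

$$n\ge\sum_{k=0}^{s-1}\dim D_k .$$

The intervals $[b_i,b_i+i]$, $0\le i<j$, partition the integers $0,\dots,J-1$. For $0\le l\le i$, the divisors of $G_i$ of degree $m+l$ are the monomials in $x_1,x_2$ whose exponent of $x_1$ lies in $[b_i+l,b_i+i]$. Hence $\dim D_{m+l}=\binom{j-l+1}2$ for $0\le l<j$. The case $l=0$ also shows that $\dim D_k\ge\min(k+1,J)$ for $k<m$. Using $m-J\le j$, we obtain

$$n\ge\binom{j+2}3+\binom{m+1}2-\binom{j+1}2=\binom{s-j+1}2+\binom{j+1}3 .$$

By (14) this is the required lower bound. Theorem 1.3 is proved. □

## References

1. Berens, H., Schmid, H.J., Xu, Y.: Multivariate Gaussian cubature formulae. Arch. Math. **64**, 26–32 (1995)
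2. Białynicki-Birula, A., Schinzel, A.: Representations of multivariate polynomials by sums of univariate polynomials in linear forms. Colloq. Math. **112**, 201–233 (2008); corrigendum **125**, 139 (2011)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Buczyński, J., Michałek, M.: The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052 (2026)
5. Buczyński, J., Teitler, Z.: Some examples of forms of high rank. Collect. Math. **67**, 431–441 (2016)
6. Chirka, E.M.: Complex Analytic Sets. Kluwer, Dordrecht (1989)
7. Chung, K.C., Yao, T.H.: On lattices admitting unique Lagrange interpolations. SIAM J. Numer. Anal. **14**, 735–743 (1977)
8. Comon, P., Qi, Y., Usevich, K.: Identifiability of an X-rank decomposition of polynomial maps. SIAM J. Appl. Algebra Geom. **1**, 388–414 (2017)
9. De Paris, A.: The asymptotic leading term for maximum rank of ternary forms of a given degree. Linear Algebra Appl. **500**, 15–29 (2016)
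10. Flanders, H.: On spaces of linear transformations with bounded rank. J. London Math. Soc. **37**, 10–16 (1962)
11. Gyarmati, K., Matolcsi, M., Ruzsa, I.Z.: A superadditivity and submultiplicativity property for cardinalities of sumsets. Combinatorica **30**, 163–174 (2010)
12. Maiorov, V.: Geometric properties of the ridge function manifold. Adv. Comput. Math. **32**, 239–253 (2010)
13. Meshulam, R.: On two extremal matrix problems. Linear Algebra Appl. **114/115**, 261–271 (1989)
14. Pinkus, A.: Ridge Functions. Cambridge University Press, Cambridge (2015)
15. Schinzel, A.: On a decomposition of polynomials in several variables. J. Théor. Nombres Bordeaux **14**, 647–666 (2002)
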